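# Bounding Performance Loss When the State Abstraction Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a planner gains from the mere existence of a good state abstraction, when it has a simulator but no partition, metric, features or function class. Suppose that the states of a Markov decision process with action set $A$ and effective horizon $H$ fall into $k$ unknown classes. If each class has diameter at most $\eta$ in the lax bisimulation metric (Taylor et al., 2008), then a look-ahead tree of depth $4k$ yields an approximate $k$-state model, and $(k|A|/\eta)^{O(k)}$ simulator calls per step give performance loss $O(k\eta H)$. If only the optimal values in each class are within $\eta$, then $(k|A|/\eta)^{O(k^2)}$ calls give loss $O(\eta H^2)$. Both results hold on arbitrary measurable state spaces. We prove that both exponents are optimal up to constant factors, and that the horizon dependence of both losses is optimal for polynomial planners up to logarithms. Thus, when the abstraction has to be discovered, behavioral similarity is provably more useful than similarity of values.

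## 1 Introduction

State abstraction aims to solve a large Markov decision process (MDP) at a cost governed by a small one. Li et al. (2006) describe two main ways of deciding which states to merge. One compares optimal values (see also Abel et al., 2016). The other compares behavior, through bisimulation (Givan et al., 2003) or MDP homomorphisms (Ravindran & Barto, 2004). Building on Ferns et al. (2004), Taylor et al. (2008) made homomorphisms quantitative. They introduced the lax bisimulation metric, and showed that merging states within distance $\eta$ changes normalized optimal values by $O(\eta H)$, where $H=1/(1-\gamma)$.

The difficulty is that finding the abstraction appears to cost as much as solving the problem. Metric computation and approximate minimization work through all the states (Dean et al., 1997; Taylor et al., 2008; Kiefer & Tang, 2021). Guarantees independent of the number of states typically assume that the partition is supplied (Efroni et al., 2020), or that features or candidate decoders are (Yin et al., 2022; Amortila et al., 2024). Jiang et al. (2014) use approximate homomorphisms to merge the nodes of a search tree. Sparse sampling needs no side information, but its cost is exponential in $H$, which is unavoidable in general (Kearns et al., 2002).

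In this paper, we assume only that a partition with $k$ classes and error $\eta$ *exists*. We show that this alone makes planning polynomial in $H$ for every fixed $k$, and that the two kinds of abstraction obey different laws:

| States in a class have similar | Calls needed for small constant loss, when $\eta=0$ | Best loss with $\mathrm{poly}(H)$ calls |
|---|---|---|
| behavior (lax metric) | $H^{\Theta(k)}$ | $\min\{1,\eta H\}$ |
| optimal values ($V^*$ or $Q^*$) | $H^{\Theta(k^2)}$ | $\min\{1,\eta H^2\}$ |

Here $k$ and the number of actions are sufficiently large constants. The last column assumes $\eta\ge1/\mathrm{poly}(H)$, and is tight up to factors of $k$ and $\log H$. The extra factor of $H$ in the second row is due to not knowing the partition: it disappears when a $Q^*$-preserving partition is supplied.

The closest earlier result that we know is due to Dann et al. (2021). They compete with a given finite policy class in a rank-$r$ MDP using a number of episodes that scales as $H^{O(r)}$, and prove that the exponent is necessary. Our first lower bound adapts their stochastic combination lock. We have no policy class, and neither of our hypotheses bounds the rank. We also borrow three classical ideas: short experiments identify small automata (Moore, 1956), equivalence can be proved by merging classes (Hopcroft & Karp, 1971), and a planner can restart whenever it meets something new (as in Yin et al., 2022).

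## 2 Background

An MDP $M=\langle S,A,P,R\rangle$ has a measurable state space $S$, a finite action set $A$ with $|A|\ge2$, a transition kernel $P$ and a measurable reward $R:S\times A\to[0,1]$. The discount factor is $\gamma\in(0,1)$. Returns are normalized as $(1-\gamma)\sum_{t\ge0}\gamma^tr_t$, so the optimal value functions $V^*$ and $Q^*$ take values in $[0,1]$.

A *simulator call* takes a previously seen state $s$ and an action $a$. It returns $R(s,a)$ and an independent sample from $P(s,a,\cdot)$. A *planner with budget $T$* starts at a state $s_0$, and makes at most $T$ calls before each real action. It may use randomness and memory. Its *loss* is $V^*(s_0)$ minus its expected return.

Let $\rho$ be a 1-bounded pseudometric on a measurable space $Y$. We call $v$ *$\rho$-Lipschitz* if it is measurable, takes values in $[0,1]$, and satisfies $|v(y)-v(y')|\le\rho(y,y')$. The Kantorovich distance $K(\rho)(\mu,\nu)$ is the supremum of $\int v\,d(\mu-\nu)$ over such $v$.

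A *behavior* on $Y$ is a family $b=(r_a,\mu_a)_{a\in A}$ of rewards and distributions on $Y$. We write $F_\rho(b,b')$ for the Hausdorff distance between two behaviors, viewed as sets of pairs, under the distance
$$(1-\gamma)|r-r'|+\gamma K(\rho)(\mu,\mu').$$
This is a pseudometric on behaviors, and it is monotone in $\rho$. We also write
$$\mathrm{val}_v(b)=\max_a\Big[(1-\gamma)r_a+\gamma\int v\,d\mu_a\Big].$$
Each state has the behavior $b(s)=(R(s,a),P(s,a,\cdot))_a$. Put $F(\rho)(s,u)=F_\rho(b(s),b(u))$. The *lax bisimulation metric* $d$ is the fixed point given by the next lemma. On finite MDPs it is the metric of Taylor et al. (2008), with weights $1-\gamma$ and $\gamma$. States of different MDPs are compared in their disjoint union.

Call $\rho$ *tame* if it is totally bounded and every $\rho(\cdot,y)$ is measurable. Every $\rho$-continuous function is then measurable. The following facts are standard for finite $S$.

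**Lemma 1.** *The iterates $F^n(0)$ converge uniformly to a tame fixed point $d$. Moreover:*

*(a) If $\rho$ is tame, $\tau\ge0$ and $F(\rho)\le\rho+\tau$, then $d\le\rho+\tau H$.*

*(b) If $v$ is $\rho$-Lipschitz, then $|\mathrm{val}_v(b)-\mathrm{val}_v(b')|\le F_\rho(b,b')$. In particular, $V^*$ is $d$-Lipschitz.*

*(c) A $d$-Lipschitz function on a subset of $S$ extends to one on $S$.*

*Proof:* Let $\rho$ be tame. By the Arzelà–Ascoli theorem, finitely many $\rho$-Lipschitz functions approximate all of them uniformly, to any given precision. Using only these in $K(\rho)$ gives tame pseudometrics that approximate $F(\rho)$ uniformly. Uniform limits preserve tameness, so $F(\rho)$ is tame.

Suppose that $\rho'\le\rho+\tau$ and that $v$ is $\rho'$-Lipschitz. Then $\inf_u[v(u)+\rho(\cdot,u)]$ is $\rho$-Lipschitz and lies between $v-\tau$ and $v$. Hence $F(\rho')\le F(\rho)+\gamma\tau$. So $F$ is a contraction on the tame pseudometrics, which gives $d$. In (a), it also gives $F^{n+1}(\rho)\le F^n(\rho)+\gamma^n\tau$, and we sum over $n$.

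For (b), match a maximizing action of either behavior to its nearest action in the other. The claim about $V^*$ follows by induction along value iteration. For (c), use $\min\{1,\inf_u[v(u)+d(\cdot,u)]\}$. ⋄

**Definition 2.** Consider a partition of $S$ into at most $k$ nonempty measurable *cells*. It is a

- *$(k,\eta)$-lax partition* if $d(s,u)\le\eta$,
- *$(k,\eta)$-value partition* if $|V^*(s)-V^*(u)|\le\eta$,
- *$(k,\eta)$-$Q$ partition* if $\max_a|Q^*(s,a)-Q^*(u,a)|\le\eta$,

whenever $s$ and $u$ share a cell.

Lax partitions and $Q$ partitions are both value partitions. A homomorphism onto a $k$-state MDP gives a $(k,0)$-lax partition. Our planners know $k$, $\eta$, $\gamma$ and $A$. They never observe the cells.

A *look-ahead tree* has a state $s_x$ at each node $x$. For every action $a$, each internal node has $N$ *$a$-children*, drawn independently from $P(s_x,a,\cdot)$. In a tree or forest, $X_j$ denotes the set of nodes of depth at most $j$.

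In Sections 3–5 we take $\eta>0$, and assume $\eta H<1$, since the bounds are otherwise trivial. We set
$$N=\lceil C_0k^2\eta^{-2}\ln(k|A|/\eta)\rceil$$
for a large absolute constant $C_0$. Then $\exp(-N\eta^2)\le(k|A|/\eta)^{-C_0k^2}$. Every union bound below is over $(|A|N)^{O(k^2)}$ events of at most twice this probability, so its total is at most $\eta/3$.

## 3 Planning with a value partition

We begin with the weakest hypothesis, which constrains only the range of $V^*$. The idea is to label a shallow tree with few distinct values, so that the Bellman equation nearly holds at all internal nodes. Although the leaves are unconstrained, every such labeling is nearly correct at the root.

**Theorem 3.** *There is a planner with budget $(k|A|/\eta)^{O(k^2)}$ whose loss is at most $13\eta H^2$ on every MDP with a $(k,\eta)$-value partition. At each state, with probability at least $1-\eta$, it estimates all optimal action values within $6\eta H$. Its arithmetic cost per step is also $(k|A|/\eta)^{O(k^2)}$.*

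*Proof:* Sample a tree of depth $k^2$ at the current state. A *labeling* $\ell$ assigns to each node a number in $\{0,\eta,\dots,\lceil1/\eta\rceil\eta\}$, and uses at most $k$ distinct numbers. Let $Q_\ell(x,a)$ be $(1-\gamma)R(s_x,a)$ plus $\gamma$ times the mean label of the $a$-children of $x$. Call $\ell$ *consistent* if
$$|\ell(x)-\max_aQ_\ell(x,a)|\le3\eta$$
at every internal node. The planner finds any consistent labeling and maximizes $Q_\ell$ at the root. If there is none, it acts arbitrarily.

By Hoeffding's inequality, with probability at least $1-\eta$, the mean of $V^*$ over each set of $a$-children is within $\eta$ of its expectation. Assume that this holds. For each cell, choose a grid point within $\eta$ of all its optimal values. This gives a labeling $\ell^*$ with $|Q_{\ell^*}(x,a)-Q^*(s_x,a)|\le2\eta$, so $\ell^*$ is consistent.

Let $\ell$ be any consistent labeling, and put $m_j=\max_{x\in X_j}|\ell(x)-\ell^*(x)|$. Then
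$$m_j\le6\eta+\gamma m_{j+1}\qquad(0\le j<k^2).$$
The sequence $m_0,\dots,m_{k^2}$ is nondecreasing. It takes at most $k^2$ values, since there are at most $k^2$ pairs of labels. Hence $m_j=m_{j+1}$ for some $j<k^2$, and so $m_1\le m_{j+1}\le6\eta H$. At the root,
$$|Q_\ell-Q^*|\le\gamma m_1+2\eta\le6\eta H.$$
Allowing for the failure event, the chosen action satisfies $E[V^*(s)-Q^*(s,a)]\le12\eta H+\eta$. The loss is the discounted sum of these gaps, which is at most $13\eta H^2$.

To find a consistent labeling, enumerate the at most $(2+1/\eta)^k$ label sets. For each set, compute the feasible labels of every node from the leaves upward. The attainable label sums of the $a$-children are multiples of $\eta$ in $[0,2N]$, and dynamic programming lists them. A label is feasible exactly when some action can attain a value within $3\eta$ of it, and every action can attain a value at most $3\eta$ above it. ⋄

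## 4 State aggregation from a shallow tree

In this section and the next, $M$ has a $(k,\eta)$-lax partition, and all trees have depth $4k$. A tree is *accurate* if, for every internal node and action, the empirical distribution of the children's cells is within $\eta$ of the true one in total variation. By Hoeffding's inequality for each of the at most $2^k$ unions of cells, a sampled tree is accurate with probability at least $1-\eta$.

We work with a finite forest, and color its nodes as a substitute for the unknown cells. Let $c$ be a coloring of $X_j$. Each $x\in X_{j-1}$ has a behavior $b_c(x)$ on the set of colors. It consists of the rewards $R(s_x,a)$ and the empirical distributions of the colors of the $a$-children.

Given symmetric weights $w(C,C')\in[0,1]$ on pairs of colors, let $\rho_w$ be their shortest-path pseudometric, and put
$$e(x,y)=F_{\rho_w}(b_c(x),b_c(y))\qquad(x,y\in X_{j-1}).$$
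Let $e(C,C')$ be the least such distance between nodes of colors $C$ and $C'$. Let $\Delta_C$ be the largest such distance between two nodes of color $C$.

**Definition 4.** The triple $(j,c,w)$ is a *fit* if $2k\le j\le4k$, there are at most $k$ colors, each of them occurs in $X_{j-1}$, and
$$\sum_C\Delta_C\le12k\eta,\qquad e(C,C')\le w(C,C')+5\eta\quad\text{for all }C,C'.\tag{1}$$
Its *aggregated MDP* $M'$ has the colors as states. The behavior of $C$ is $b(C)=b_c(x_C)$, for a chosen node $x_C\in X_{j-1}$ of color $C$.

These conditions can be checked on the sample. They involve at most $4k$ steps of the process, but they certify its behavior over the whole horizon.

**Theorem 5.** *For any fit of a forest of accurate trees, every root $x$ satisfies $d(s_x,c(x))\le35k\eta H$.*

*Proof:* Let $G_i$ be the bipartite graph on cells and colors that joins the cell of $s_x$ to $c(x)$, for each $x\in X_i$. It has at most $2k$ vertices, and $G_0$ has an edge. So for some $i\le2k-2$, the graphs $G_i$ and $G_{i+1}$ have the same connected components.

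Give the edges of $G_i$ length zero. Join every two cells $B,B'$ by an edge of length $\inf_{s\in B,u\in B'}d(s,u)$, and every two colors by an edge of length $w(C,C')$. Let $\sigma$ be the shortest-path distance, truncated at 1. Identifying each state with its cell, we regard $\sigma$ as a tame pseudometric on the disjoint union of $M$ and $M'$. It satisfies $\sigma\le d$ on $S$ and $\sigma\le\rho_w$ on colors. By the choice of $i$, we also have $\sigma(s_y,c(y))=0$ for all $y\in X_{i+1}$.

Put $\varphi=F(\sigma)$. We bound $\varphi$ along each kind of edge.

- For states $s,u\in S$, we have $\varphi(s,u)\le F(d)(s,u)=d(s,u)$. In particular, $\varphi\le\eta$ within a cell.
- For colors, $\varphi(C,C')\le e(x_C,x_{C'})\le w(C,C')+5\eta+\Delta_C+\Delta_{C'}$.
- Let $x\in X_i$. A $\sigma$-Lipschitz function is constant on cells, and takes the same value at $s_y$ and $c(y)$ for each child $y$ of $x$. Accuracy gives $F_\sigma(b(s_x),b_c(x))\le\eta$. Hence $\varphi(s_x,c(x))\le\eta+\Delta_{c(x)}$.

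Now apply the triangle inequality for $\varphi$ along a simple shortest path. Each cell contributes at most $\eta$, and each color $C$ at most $2\Delta_C$. Each of the fewer than $2k$ edges contributes at most its length plus $5\eta$. Since also $\varphi\le1$, we obtain
$$F(\sigma)\le\sigma+k\eta+24k\eta+10k\eta.$$
Lemma 1(a) gives $d\le\sigma+35k\eta H$, and $\sigma(s_x,c(x))=0$ at every root. ⋄

It remains to find a fit. Iterating $F$ on the forest would use up one level per iteration. Instead, we iterate on the colors, and give up a level when a color splits. We must also avoid the levels at which a cell first appears. These are unknown, so the procedure takes a guess $J\subseteq\{1,\dots,4k\}$.

**Procedure $\mathrm{Fit}(J)$.** Start with $j=4k$ and a single color.

1. While $j\in J$, decrease $j$ by one and restrict the coloring to $X_j$. Fail if $j<2k$, if there are more than $k$ colors, or if some color of $X_j$ is absent from $X_{j-1}$. Set $w=0$.
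2. Link two nodes $x,y\in X_{j-1}$ if they have the same color and $e(x,y)\le6\eta$. If some color class is disconnected, take the connected components as the new colors, decrease $j$ by one, and go to step 1.
3. Put $w^+(C,C')=\max\{0,e(C,C')-4\eta\}$. If $w^+>w+\eta$ for some pair, replace $w$ by $w^+$ and go to step 2.
4. Return $(j,c,w)$ if it is a fit, and fail otherwise.

The map $w\mapsto w^+$ is monotone, so the weights only increase while the coloring is fixed. They are updated at most $k^2/\eta$ times for each $j$. Each Kantorovich distance is a transportation problem on at most $k$ points. The procedure therefore takes a number of arithmetic operations polynomial in $k$, $1/\eta$ and the size of the forest.

**Lemma 6.** *Suppose that all the trees are accurate. Let $J^*$ be the set of levels $j\ge1$ such that some cell meets $X_j$ but not $X_{j-1}$. Then $\mathrm{Fit}(J^*)$ returns a fit.*

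*Proof:* We maintain two invariants on entry to step 2.

(I) Nodes of $X_j$ in the same cell have the same color. Thus $c$ is also defined on the union $U$ of the cells that meet $X_j$.

(II) For all $s,u\in U$, we have $w(c(s),c(u))\le d(s,u)$.

We first show that they imply
$$e(x,y)\le d(s_x,s_y)+2\eta\qquad(x,y\in X_{j-1}).\tag{2}$$
Let $v$ be $\rho_w$-Lipschitz. By (II) and Lemma 1(c), $v\circ c$ extends from $U$ to a $d$-Lipschitz function $\bar v$ on $S$. Its mean over the $a$-children of $x$ is within $\eta$ of $\int\bar v\,dP(s_x,a,\cdot)$. To see this, replace $\bar v$ on each cell outside $U$ by its conditional mean under $P(s_x,a,\cdot)$. Neither quantity changes, and accuracy applies to the resulting function, which is constant on cells. So the Kantorovich distance between two empirical color distributions exceeds that between the true transition distributions by at most $2\eta$. Since $F(d)=d$, this proves (2).

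By (2), nodes in the same cell are within $3\eta$, and so are linked. Thus step 2 preserves (I), and there are never more than $k$ colors.

Invariant (II) is trivial when $w=0$. In step 3 we have $j\notin J^*$, so every cell in $U$ meets $X_{j-1}$. In particular, no color is absent from $X_{j-1}$. Given $s,u\in U$, choose $x,y\in X_{j-1}$ in their cells. Then (2) gives $e(x,y)\le d(s,u)+4\eta$, so $w^+$ satisfies (II).

The number of cells meeting $X_j$, minus the number of colors, starts at most $k-1$ and is nonnegative. Restriction does not increase it, and each split decreases it. So there are at most $k-1$ splits. Since $|J^*|\le k-1$, we always have $j\ge2k$.

In step 4, every color class is connected. Suppose that color $C$ contains $n_C$ cells. A shortest path of links uses at most two nodes from each cell, so $\Delta_C\le12n_C\eta$. This gives the first condition in (1). The stopping rule $w^+\le w+\eta$ gives the second. ⋄

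Sampling one tree and trying all $2^{4k}$ guesses, we obtain the following.

**Corollary 7.** *With $(k|A|/\eta)^{O(k)}$ simulator calls and arithmetic operations, one can construct, with probability at least $1-\eta$, an MDP with at most $k$ states whose initial state is within lax distance $35k\eta H$ of $s_0$.*

## 5 Performance loss

Building a new model at every time step would incur its error at every step, and give a loss bound of order $k\eta H^2$. We avoid this by keeping one model, and classifying new states into it as they are met.

**Theorem 8.** *There is a planner with budget $(k|A|/\eta)^{O(k)}$ whose loss is at most $75k\eta H$ on every MDP with a $(k,\eta)$-lax partition. Its arithmetic cost per step is also $(k|A|/\eta)^{O(k)}$.*

*Proof:* Put $n=\lceil H\ln(1/\eta)\rceil$, so that $\gamma^n\le\eta$. We associate a controller with each successful run of Fit, on a forest that has a root $x_0$ at $s_0$.

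*A value function on colors.* Put $W_0=0$ and
$$W_{t+1}(C)=\min_{C'}\big[\mathrm{val}_{W_t}(b(C'))+\rho_w(C,C')\big].$$
These functions are $\rho_w$-Lipschitz, and they increase with $t$. Summing (1) along a simple shortest path of colors gives $e(x_C,x_{C'})\le\rho_w(C,C')+17k\eta$. By Lemma 1(b),
$$\mathrm{val}_{W_t}(b(C))-17k\eta\le W_{t+1}(C)\le\mathrm{val}_{W_t}(b(C)).$$
So $W=W_n$ falls below the optimal value function of $M'$ by at most $17k\eta H+\eta$. If the forest is accurate, then monotonicity in $t$ and Theorem 5 give, respectively,
$$W(C)\le\mathrm{val}_W(b(C)),\qquad W(c(x_0))\ge V^*(s_0)-52k\eta H-\eta.\tag{3}$$

*The controller.* At a state $s$, sample a new tree and color it by replaying the run of Fit. Start with one color, and discard a level whenever the run did. Suppose that the run split colors at level $j$. For each new node $x$ of depth at most $j-1$, find an old node $y\in X_{j-1}$ of the same color that minimizes $e(x,y)$, using the colors and weights from just before the split. Give $x$ the new color of $y$. At the end, take an action attaining $\mathrm{val}_W(b_c(x))$ at the new root $x$. If any step is undefined, act arbitrarily.

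Call the new tree *familiar* if, for every $j$, each of its nodes of depth $j$ lies in a cell meeting $X_j$. Suppose that the old forest is accurate, the run used $J^*$, and the new tree is familiar and accurate. We claim that the replay gives every retained node the color of its cell.

Assume that this holds before a split. The proof of (2) then applies to new nodes too. A new node $x$ is within $3\eta$ of an old node $x'\in X_{j-1}$ in its cell. The minimizer $y$ therefore has $e(x',y)\le6\eta$. So $x'$ and $y$ are linked, and receive the same new color. This proves the claim.

By the same inequality, the new root $x$, of final color $C$, has $e(x,x_C)\le3\eta+\Delta_C\le15k\eta$. Extend $W$ to $S$ through the colors of the cells, with value 0 on uncolored cells. By (3), Lemma 1(b) and accuracy, the chosen action $a$ satisfies
$$(1-\gamma)R(s,a)+\gamma\int W\,dP(s,a,\cdot)\ge W(s)-16k\eta.\tag{4}$$

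*Choosing a controller.* Before its first action, the planner samples one tree at $s_0$, and then performs $5k^2$ rounds. In each round it runs $\mathrm{Fit}(J)$ for every $J$. It simulates each resulting controller from $s_0$ for $n$ steps, $N$ times, and records the mean return. At the end of the round, it adds all the trees sampled by these controllers to the forest. Finally, it follows forever the controller with the best record. In total it samples at most $1+5k^2\,2^{4k}Nn$ trees before acting, which is within the budget.

With probability at least $1-\eta$, all of the following hold.

- Every tree sampled during this phase is accurate.
- Every recorded mean is within $\eta$ of its expectation.
- In every round, if the $J^*$ controller has probability greater than $\eta$ of sampling an unfamiliar tree at some fixed time $t<n$, then one of its $N$ simulations does so.

For the last item, the conditional failure probability in each round is at most $\exp(-N\eta)$.

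Consider the pairs $(B,j)$ such that cell $B$ meets $X_j$. There are at most $k(4k+1)\le5k^2$ such pairs, and at least one at the start. Adding an unfamiliar tree creates a new pair. So some round adds no unfamiliar tree.

For the $J^*$ controller of that round, (4) fails at each time $t<n$ with probability at most $2\eta$. When it fails, its left side is still at least $W(s)-1$. Take expectations, multiply by $\gamma^t$ and sum over $t<n$. The terms in $W$ telescope, so the expected $n$-step return is at least
$$W(s_0)-\gamma^n-18k\eta H\ \ge\ V^*(s_0)-70k\eta H-2\eta.$$
Selecting by the recorded means costs at most $2\eta$, and the failure event costs at most $\eta$. The loss is at most $70k\eta H+5\eta\le75k\eta H$. ⋄

An exact partition satisfies Definition 2 for every $\eta>0$. In that case, Theorems 8 and 3 achieve loss $\varepsilon$ with budgets $(k|A|H/\varepsilon)^{O(k)}$ and $(k|A|H/\varepsilon)^{O(k^2)}$, respectively.

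## 6 Lower bounds

We now show that the differences between Theorems 3 and 8 are unavoidable. The lower bounds for value partitions hold even for $Q$ partitions. All the examples have the following form.

**Definition 9.** A *lock* is a finite MDP with rewards in $[0,\lambda]$, in which each state has a visible part and a hidden part, and some states are *marked*. At unmarked states, the reward and the law of the next visible part are those of a fixed MDP $M_0$ on the visible parts. The initial state is unmarked, has a fixed visible part, and may have a random hidden part.

Given a finite path of actions and visible parts in $M_0$, draw the hidden parts successively from their conditional laws, stopping at the first marked state. The lock has *leak* at most $\kappa$ if, for every path, the probability that its last state is the first marked one is at most $\kappa$.

**Lemma 10.** *Let $V_0$ be the optimal initial value of $M_0$. For every planner with budget $T$, there is a finite MDP, obtained by splitting the states of the lock into copies, on which its expected return is at most*
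$$V_0+\lambda\big(1/100+6H(T+1)\kappa\big).$$

*Proof:* Replace each state by $L$ copies, and send each transition to a uniformly random copy of its target. Start at a uniformly random copy of the initial state, and name all copies by a uniformly random bijection. This preserves $Q^*$ and the partitions of Definition 2.

During the first $n=\lceil5H\rceil$ time steps, at most $6H(T+1)$ real or simulated transitions are drawn. As $L\to\infty$, the probability that any copy occurs twice tends to zero. Up to an event of probability $o(1)$, we may therefore replace the names by a random sequence of distinct names, independent of the states.

Run the planner on $M_0$ with such names. Its transitions form a tree. Now draw the hidden parts along this tree. This reproduces the interaction with the lock until a marked state appears, which happens with probability at most $6H(T+1)\kappa$. Outside this event, the first $n$ rewards are those of a strategy in $M_0$. Later rewards contribute at most $\lambda\gamma^n<0.007\lambda$. Take $L$ large, and fix a naming and an initial state by averaging. ⋄

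In each lock below, the hidden part includes a *key* in $\{1,2\}$. It is drawn uniformly and independently, initially and at every transition.

**Theorem 11.** *Consider a planner with budget $T$.*

*(a) Let $k\ge3$ and $H-1\ge k-2$. If its loss is at most $1/20$ on all finite two-action MDPs with a $(k,0)$-lax partition, then*
$$T+1\ge\frac1{2400H}\Big(\frac{H-1}{k-2}\Big)^{k-2}.$$

*(b) Let $m=\lfloor(k-1)/4\rfloor\ge1$ and $H-1\ge16m^2$. If its loss is at most $1/20$ on all finite three-action MDPs with a $(k,0)$-$Q$ partition, then*
$$T+1\ge\frac1{2400H}\Big(\frac{H-1}{16m^2}\Big)^{m^2}.$$

*Proof:* In each case we give a lock with $\lambda=1$ and $V^*(s_0)\ge V_0+1/16$. Lemma 10 then gives $6H(T+1)\kappa\ge1/16-1/20-1/100=1/400$.

(a) Put $h=k-2$ and $p=h/(H-1)$. There are hidden levels $0,\dots,h$ and an absorbing dead state, and we start at level 0. Below level $h$, the key action advances one level with probability $p$, and otherwise keeps the level. The other action leads to the dead state. Level $h$ is marked, absorbing and pays 1. All other rewards are 0, and the visible part is trivial, so $V_0=0$.

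The levels and the dead state form a $(k,0)$-lax partition, and $V^*(s_0)=(h/(h+1))^h>1/3$. Along a fixed action sequence, each step advances with probability $p/2$, and keeps the level with probability at most $1/2$. So each level is passed with probability at most $p$, and we may take $\kappa=p^h$.

(b) The idea is to store progress through $m^2$ stages in the *difference* of two values, each of which ranges over only $O(m)$ numbers. The visible part is a stage $i\in\{0,\dots,m^2\}$. Write $i=um+v$ with $0\le v<m$, and put
$$\theta=\frac1{32m^2},\qquad\alpha_i=\frac9{16}+2um\theta,\qquad\beta_i=\frac12-v\theta,\qquad z_i=\alpha_i-\beta_i.$$
The numbers $z_i$ increase from $1/16$ to $1/8$. For $i<m^2$, the pair $(z_{i+1}-z_i,\ |\beta_{i+1}-\beta_i|)$ is either $(\theta,\theta)$ or $((m+1)\theta,(m-1)\theta)$. Hence
$$g_i:=z_{i+1}-z_i-\theta/2\ \ge\ \tfrac12\max\{\theta,|\beta_{i+1}-\beta_i|\}.$$
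Define
$$p_i=\frac{2z_i}{(H-1)\theta},\qquad q_i=\frac{z_i+\theta/2}{(H-1)g_i},\qquad\xi_i=\frac{v\theta}{\gamma z_i}.$$
Then $p_i,q_i\le8m^2/(H-1)\le1/2$ and $\xi_i\le1/4$.

At a stage $i<m^2$, actions 1 and 2 pay $\beta_i$ and keep the stage. Action 3 advances the stage with probability $q_i$, and pays $\beta_i+(H-1)q_i(\beta_i-\beta_{i+1})$. This reward is within $1/4$ of $\beta_i$, so it lies in $[0,1]$. The last stage of $M_0$ is absorbing and pays $1/2$. Since $H-1=\gamma/(1-\gamma)$, every action at stage $i$ of $M_0$ has value $\beta_i$. In particular, $V_0=1/2$.

The hidden status is *dead*, *waiting* or *ready*. We start waiting at stage 0, and dead states stay dead. Before the last stage, the rules are as follows.

- When waiting, the key action leads to ready with probability $p_i$, and otherwise to waiting.
- When ready, action 3 leads to waiting if the stage advances, and otherwise to ready.
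- Any other action at a waiting or ready state leads to waiting *at the same stage* with total probability $\xi_i$, and otherwise to dead. For action 3, this is possible because $\xi_i\le1-q_i$.

Waiting at the last stage is marked, absorbing and pays $\alpha_{m^2}$.

We claim that the optimal values of dead, waiting and ready states are $\beta_i$, $\alpha_i$ and $\alpha_i+\theta/2$. With these values, the three rules give action values that exceed $\beta_i$ by, respectively,
$$\gamma(z_i+p_i\theta/2)=z_i,\qquad\gamma(z_i+\theta/2+q_ig_i)=z_i+\theta/2,\qquad\gamma\xi_iz_i=v\theta.$$
The third kind of action thus has value exactly $1/2<\alpha_i$, so the Bellman equations hold. The vectors $Q^*(s,\cdot)$ are
$$(\beta_i,\beta_i,\beta_i),\quad(\alpha_i,\tfrac12,\tfrac12),\quad(\tfrac12,\alpha_i,\tfrac12),\quad(\tfrac12,\tfrac12,\alpha_i+\theta/2),$$
together with one vector for the marked states. Since $\alpha_i$ depends only on $u$, and $\beta_i$ only on $v$, there are at most $4m+1\le k$ vectors. Also, $V^*(s_0)=V_0+1/16$.

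Finally, fix a visible path. To pass a stage without dying, a waiting state must first become ready. In each step it does so with probability at most $p_i/2$, and it remains waiting with probability at most $3/4$. For action 3, the latter bound uses $\xi_i/(1-q_i)\le1/2$. So the stage is passed with probability at most $2p_i$, and we may take $\kappa=(16m^2/(H-1))^{m^2}$. ⋄

We turn to approximate partitions.

**Theorem 12.** *Consider a planner with budget $T$, and suppose that $D=\lceil\log_2(600H(T+1))\rceil$ is at most $H/2$. For every $\eta>0$, there are finite two-action MDPs*

*(a) with a $(1,\eta)$-lax partition, on which its loss is at least $\frac15\min\{1,\eta H/D\}$;*

*(b) with a $(4,\eta)$-$Q$ partition, on which its loss is at least $\frac15\min\{1,\eta H^2/D^2\}$.*

*Proof:* Let $\lambda$ be the minimum in the relevant statement. We give locks with leak at most $2^{-D}$ and $V^*(s_0)\ge V_0+\lambda/4$. By Lemma 10, the loss is then at least $\lambda/4-\lambda/50\ge\lambda/5$. Note that $1-\gamma^D\le D/H\le1/2$.

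(a) A hidden counter starts at 0. The key action increases it by one, up to a maximum of $D$, and the other action resets it to 0. States with counter $D$ are marked and pay $\lambda$, and all others pay 0. Then $V_0=0$ and $V^*(s_0)=\lambda\gamma^D\ge\lambda/2$. A marked state requires the last $D$ actions to be keys, which gives the leak.

For states with counters $i$ and $j$, put $\rho=\lambda|\gamma^{D-i}-\gamma^{D-j}|$. Matching key with key and reset with reset shows that $F(\rho)\le\rho$. By Lemma 1(a), $d\le\rho\le\lambda D/H\le\eta$ everywhere.

(b) The visible position starts at 0. Each position $t<D$ pays $\lambda$ and leads to $t+1$. The hidden status is alive at position 0, and stays alive only as long as the key is played. A live state at position $D$ is marked, pays $\lambda$ and returns to position 0. A dead state at position $D$ pays 0, returns to position 0 with probability $1/D$, and otherwise stays. Again the leak is at most $2^{-D}$.

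Put $g=D/(D+H-1)$, which is the expected normalized discounted length of one stay at the dead position $D$. Every action value is either $\lambda$, or $\lambda(1-\gamma^{D-t}g)$ for some $0\le t\le D$. The latter values lie in an interval of length
$$\lambda g(1-\gamma^D)\le\lambda D^2/H^2\le\eta.$$
So four cells form a $(4,\eta)$-$Q$ partition: the dead states, the marked states, and the other live states grouped by key.

We have $V^*(s_0)=\lambda$. In $M_0$, every cycle ends with a stay at reward 0, so
$$\lambda-V_0=\frac{\lambda\gamma^Dg}{1-\gamma^D+\gamma^Dg}\ge\frac\lambda4,$$
because $\gamma^Dg\ge D/(3H)$ and $1-\gamma^D\le D/H$. ⋄

For a polynomial budget we have $D=O(\log H)$, which completes the table in Section 1.

By contrast, suppose that a $(k,\eta)$-$Q$ partition is given. An action that is optimal at one state of a cell is $2\eta$-optimal throughout the cell. So one of the at most $|A|^k$ policies that are constant on cells has loss at most $2\eta H$, and simulation finds a comparable one. The second factor of $H$ in Theorem 12(b) is therefore the price of not being told the partition.

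## 7 Discussion and future work

We showed that an approximate MDP homomorphism can be exploited without being supplied, and without visiting the state space or computing the metric on it. The resulting loss has the same dependence on $\eta$ and $H$ as the aggregation bound of Taylor et al. (2008). A partition that only preserves optimal values can also be exploited, but the degree of the polynomial grows from $\Theta(k)$ to $\Theta(k^2)$, and the loss grows by a factor of the horizon.

These comparisons are at equal $k$. In a particular MDP, the smallest value partition may be much smaller than the smallest lax partition, so either planner may be preferable. Both costs are exponential in $k$, as Theorem 11 requires. They improve on sparse sampling only when $k$, or $k^2$, is small relative to the horizon.

Several questions remain. We do not know whether the factor $k$ in the loss of Theorem 8 can be removed while keeping the exponent $O(k)$. The constants in the exponents, and the logarithmic gaps in the losses, are also open. Finally, our states may be continuous, but our actions are finite. Continuous actions would require some assumption under which sampling finds a representative of every abstract action.
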